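# Vanishing Gaussian Noise Can Force Linear Regret in Distributed Online Conjugate Gradient Learning

Claude

*Autonomous unpublished manuscript*

The distributed online conjugate gradient algorithm (D-OCG) of Xu, Zhu, Shang, and Wu applies dual averaging to nonnegative Polak–Ribière–Polyak directions, and it was proposed with a regret bound of $O(\sqrt T)$. We study how much gradient noise it tolerates with step sizes $\lambda t^{-\gamma}$, $0<\gamma<1$, on a Euclidean ball. All agents receive the same smooth, strongly convex loss with an interior minimizer, perturbed by common Gaussian gradient noise of level $\sigma$. Suppose that $T^{\gamma-1}\log^KT\le\sigma\le\log^{-K}T$ for a suitable constant $K$. We prove that, in every fixed dimension and on every network, the agents play boundary points in all but a vanishing expected fraction of the rounds. The regret is therefore linear, with a constant independent of $\sigma$. For quadratic losses with a nonzero minimizer, small $\lambda$, and a start at the origin, the threshold $T^{\gamma-1}$ is sharp up to logarithmic factors. For $\gamma=1/2$, the expected regret on these losses jumps from $\Theta(\log T)$ to $\Theta(T)$ across it.

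## 1. Introduction

In distributed online optimization, the agents of a network make repeated decisions before their losses are revealed. Gradient methods for this problem are well understood. Distributed dual averaging has regret $O(\sqrt T)$ [1, 2], and the optimal dependence on the network is known up to logarithmic factors [3].

Xu et al. [4] proposed to accelerate dual averaging by replacing gradients with the nonnegative Polak–Ribière–Polyak (PRP+) directions analyzed in [5]. They state a regret bound of $O(\sqrt T)$. Their proof uses a bound on the ratio of the direction to the gradient. Such bounds hold for exact line searches on one fixed function and were sharpened by Das Gupta et al. [6], but they do not apply when the function changes.

The sensitivity of conjugate gradients to noise has long been observed [7]. Stochastic versions reduce the variance [8], damp the conjugate parameter [9], or cap it; Hao et al. [10] report divergence in experiments when the cap exceeds one. For Adam, failure has been proved by showing that noise biases the update [11–13]. Heavy tails in random linear recursions go back to Kesten [14], and the authors in [15, 16] applied this idea to stochastic gradient descent. We borrow their viewpoint of a recursion with random multipliers.

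These works do not determine the regret of D-OCG, and a failure to converge would not determine it either. Rare excursions may cost very little. Even a permanent error at the noise level $\sigma$ costs only $O(\sigma^2T)$, which is bounded for $\sigma=T^{-1/2}$.

This study makes two contributions, both for a common loss with Gaussian gradient noise on a ball. First, we show that noise only logarithmically larger than $T^{-1/2}$ keeps D-OCG with steps $\lambda/\sqrt t$ on the boundary for almost all of the horizon. The same holds for every schedule $\lambda t^{-\gamma}$, $0<\gamma<1$, with threshold $T^{\gamma-1}$. Second, we find the exact order of the regret below this threshold for quadratic losses with a nonzero minimizer, small $\lambda$, and a start at the origin. We are not aware of an earlier noise threshold for the regret of a conjugate gradient method.

Section 2 gives the model, and Section 3 states the algorithm. The lower bound is proved in Section 4, and Section 5 treats sensor estimation below the threshold. Section 6 concludes, and two lemmas are proved in the Appendix.

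## 2. Preliminaries

*2.1. Distributed Online Optimization.* There are $n$ agents, which communicate through a doubly stochastic matrix $P=(p_{ij})$. In round $t$, agent $i$ chooses $x_i(t)\in\mathcal X\subset\mathbb R^d$ and then receives a loss $f_{ti}$. As in [4], its regret against $x^*$ is

$$R_T=\sum_{t=1}^T\big(f_{ti}(x_i(t))-f_{ti}(x^*)\big).$$

*2.2. Conjugate Gradient Method.* Given nonzero gradients $g_t$, the PRP+ directions are $d_1=-g_1$ and

$$d_t=-g_t+\beta_td_{t-1},\qquad \beta_t=\frac{\max\{0,\langle g_t,g_t-g_{t-1}\rangle\}}{\|g_{t-1}\|^2}.\tag{1}$$

Write $\hat g=g/\|g\|^2$, $a(g,h)=\max\{0,1-\langle\hat g,h\rangle\}$, and $u_t=-d_t/\|g_t\|^2$. Then (1) becomes

$$u_t=\hat g_t+a(g_t,g_{t-1})u_{t-1}.\tag{2}$$

Since $1-\|h\|/\|g\|\le a(g,h)\le\|g-h\|/\|g\|$, we have

$$\|d_t\|\le\|g_t\|\big(1+\|g_t-g_{t-1}\|\,\|u_{t-1}\|\big).\tag{3}$$

The gradient $g_i$ contributes to $u_j$ a vector of length

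$$b_{ij}=\|g_i\|^{-1}\prod_{k=i+1}^ja(g_k,g_{k-1}).$$

We call a finite sequence of gradients a *word* and its entries *letters*.

*2.3. Assumptions.* We assume the following throughout.

- (i) $\mathcal X$ is the Euclidean ball of radius $R$ centered at the origin.
- (ii) $F$ is $m$-strongly convex with an $M$-Lipschitz gradient, and its minimizer satisfies $\|x^*\|<R$.
- (iii) Every agent receives $f_t(x)=F(x)+\sigma\langle\xi_t,x\rangle$, where the $\xi_t$ are independent $N(0,I_d)$ vectors. All agents start at the same point.
- (iv) The step sizes are $\alpha_t=\lambda t^{-\gamma}$, with $\lambda>0$ and $0<\gamma<1$.

Positive constants, including $c$, $C$, and those implicit in asymptotic notation, may depend on $d,m,M,R,\|x^*\|,\lambda,\gamma$. They never depend on $\sigma$, $T$, or the network.

## 3. Distributed Online Conjugate Gradient Algorithm

In D-OCG, agent $i$ computes $d_i(t)$ from its own gradients by (1). Starting from $z_i(1)=0$, it sets

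$$z_i(t+1)=\sum_jp_{ij}z_j(t)+d_i(t),\qquad x_i(t+1)=\Pi_{\mathcal X}\big(\alpha_tz_i(t+1)\big),$$

where $\Pi_{\mathcal X}$ is the Euclidean projection. We use the sign that gives descent; the update printed in [4] has the opposite sign.

By (iii), all agents follow the same trajectory, so we drop the index $i$. With $w_{t+1}=\alpha_tz_{t+1}$,

$$w_{t+1}=(1-\delta_t)w_t+\alpha_td_t,\qquad x_{t+1}=\Pi_{\mathcal X}(w_{t+1}),\tag{4}$$

where $\delta_t=1-(1-1/t)^\gamma\le1/t$. Also, $\mathbb ER_T=\sum_{t\le T}\mathbb E[F(x_t)-F(x^*)]$.

*Remark.* The schedule $\lambda/\sqrt t$ appears in the final step of the proof in [4] and in its comparison experiment. The line search in Algorithm 1 of [4], read literally, makes $\alpha_t$ twice the exact step along $d_t$. That rule fails without noise. Take $f_t(x)=(x-1)^2/2$ on $[-2,2]$ and $x_1=0$. By induction, $d_t\ge1$, the step is $2/d_t$ in odd rounds and $0$ in even rounds, and $x_t$ alternates between $0$ and $2$. We therefore study (iv).

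## 4. Regret Bound Analysis

Call round $t$ *interior* if $x_t$ lies in the interior of $\mathcal X$, and a *boundary* round otherwise.

**Theorem 1.** *Under (i)–(iv), there is a constant $K$ with the following property. If $T$ is sufficiently large and*

$$T^{\gamma-1}\log^KT\le\sigma\le\log^{-K}T,$$

*then the expected number of interior rounds up to time $T$ is at most $T/\log^3T$. Consequently,*

$$\mathbb ER_T\ge\big(1-\log^{-3}T\big)\,\frac m2\,(R-\|x^*\|)^2\,T.$$

Linear regret is the worst possible order. In this range, $\sigma\max_{t\le T}\|\xi_t\|\to0$ in probability. The theorem therefore also yields deterministic, uniformly Lipschitz loss sequences with linear regret, whose gradients differ from $\nabla F$ by $o(1)$.

The proof rests on three facts. Unless $u_t$ has large bursts, $F(x_t)$ decreases at a rate bounded below even near $x^*$, which cannot continue. Bursts of intermediate size are then shown to produce large bursts often enough. Finally, a large burst throws the iterate to the boundary, where $d_t=-\|g_t\|^2u_t$ is magnified by a factor of order $\sigma^{-2}$. Dual averaging stores this direction for a long time.

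**Conventions.** We first study the rounds in $(T,2T]$. Divide points and gradients by $\sigma$ and losses by $\sigma^2$. The noise is then standard, the ball has radius $S=R/\sigma$, and $m,M,\alpha_t,\beta_t$ are unchanged. Put

$$\ell=\log T,\quad L=1/\alpha_T,\quad N=\ell^2,\quad G=\ell^3,\quad H=L\ell^{-20},$$

with numbers of rounds rounded to integers. For a large constant $K_0$, assume

$$\ell^{K_0}\le S\le T/(L\ell^{K_0}).\tag{5}$$

The symbol $\mathcal P$ denotes a fixed power of $\ell$ that may change from line to line but does not depend on $K_0$. A probability is *negligible* if it is $O(e^{-c\ell^2})$. For example, the probability that $\|\xi_t\|>\ell$ for some $t\le4T$ is negligible. All statements are for large $T$.

Let $\mathcal F_t$ be the history through round $t$, and let $\mu_t=\nabla F(x_t)$, so that $g_t=\mu_t+\xi_t$. We always have $\|\mu_t\|\le CS$, and $\|\mu_t\|\ge cS$ in boundary rounds. All rounds considered lie in $[T,4T]$, so $1/(4L)\le\alpha_t\le1/L$. By (4),

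$$\|x_{t+1}-x_t\|\le\|d_t\|/L+S/T\le(\|d_t\|+1)/L.\tag{6}$$

Let $\mathbb P_\mu$ be the law of a word with independent $N(\mu,I_d)$ letters. If $\mu=\|\mu\|e$ for a unit vector $e$, then

$$\|h-\mu-6e\|\le\tfrac12,\quad\|g-\mu-3e\|\le\tfrac12\quad\Longrightarrow\quad a(g,h)=0,\quad\|g\|\ge1.\tag{7}$$

Hence $\mathbb P_\mu(b_{0k}>0)\le Ce^{-ck}$, uniformly in $\mu$. For a word $(g_0,\dots,g_N)$, define

$$B=\max_{0\le i\le j\le N}b_{ij},\qquad J(\mu)=\mathbb E_\mu\min\{1,(B/H)^2\}.$$

Now read the word backward. Put $A_k=\prod_{j=N-k+1}^Na(g_j,g_{j-1})$, with $A_0=1$. Let $\kappa$ be the least $k$ such that $b_{N-k,N}>H$, or $\|g_{N-k}\|>G$, or $k=N$. Define the truncated negative direction

$$\Psi=\|g_N\|^2\sum_{k<\kappa}A_k\hat g_{N-k},\qquad\|\Psi\|\le G^2NH.$$

**Lemma 1.** *If $\|\mu\|\le G/2$, then $\mathbb E_\mu\langle\mu,\Psi\rangle\ge\frac12-2G^3HJ(\mu)$.*

*Proof.* Since $a(g,h)\ge1-\langle\hat g,h\rangle$,

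$$A_k\langle\hat g_{N-k},\mu\rangle\ge A_k-\mathbb E_\mu[A_{k+1}\mid g_{N-k},\dots,g_N].$$

The event $\{k<\kappa\}$ depends only on the conditioning letters. On it, $A_k\le GH$ and $A_{k+1}\le H(G+\|g_{N-k-1}\|)$. Multiplying by $\|g_N\|^2\mathbf 1_{\{k<\kappa\}}$, taking expectations, and summing gives

$$\mathbb E_\mu\langle\mu,\Psi\rangle\ge\mathbb E_\mu\|g_N\|^2-\mathbb E_\mu\big[\|g_N\|^2A_\kappa\big].$$

The first term is at least $1$. The event that $A_N>0$ or that some letter has norm above $G$ is negligible. By the Cauchy–Schwarz inequality, it contributes $o(1)$ to the second term. Outside this event, $\|g_N\|^2A_\kappa\le2G^3H\mathbf 1_{\{B>H\}}$. Finally, $\mathbb P_\mu(B>H)\le J(\mu)$. $\square$

The next lemma, proved in Appendix A, turns the second moment $J$ into the probability of a large burst.

**Lemma 2.** *Suppose that $\|\mu\|\le G/2$ and $J(\mu)\ge\ell^{-6}/L$. Then $\|\mu\|^2\le C_1\log\ell$ for a constant $C_1$. Moreover, there is a set of words of a common length at most $2N$, with letters of norm at most $G$ and $\mathbb P_\mu$-probability at least $J(\mu)/\mathcal P$, each of which takes (2) from any state to $\|u\|>3GH$.*

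We next compare the true gradients with independent ones.

**Lemma 3.** *Condition on $\mathcal F_{t-1}$, and suppose that $\|\mu_t\|\le G/2$. Consider a word $(g_t,\dots,g_{t+k})$ with $k\le2N$, letters of norm at most $G$, and*

$$X=1+\max_{t\le s<t+k}\|u_s\|\le4GH.$$

*Along it, $\|\mu_s-\mu_t\|\le C\ell^8X/L$. The ratio of its true density to its $\mathbb P_{\mu_t}$-density is $1+O(\ell^{13}X/L)=1+o(1)$.*

*Proof.* The first claim follows by summing (6), since $\|d_s\|\le G^2\|u_s\|$. Each $\mu_s$ is a function of the earlier gradients. The logarithm of the density ratio is therefore

$$\sum_{s=t}^{t+k}\Big(\langle g_s-\mu_t,\mu_s-\mu_t\rangle-\tfrac12\|\mu_s-\mu_t\|^2\Big)=O(NG\ell^8X/L).\qquad\square$$

The last value $u_{t+k}$ is unrestricted, so Lemma 3 applies to words cut at the first large value of $u$.

Call round $t$ *ready* if $\|u_t\|\le1$, $\|g_t\|\le G$, and $\|\mu_{t+1}\|\le2\ell^2$. Call it *loaded* if $\|u_t\|>3GH$, $\|g_t\|\le G$, and $\|\mu_{t+1}\|^2\le2C_1\log\ell$.

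**Lemma 4.** *After a ready round, a loaded round occurs within $2L\ell^5$ rounds with conditional probability at least $1/\mathcal P$.*

*Proof.* Condition on the history through the ready round $t_0$, and write $t'=\max\{t_0+1,t-N\}$. Let $\tau$ be the first $t>t_0$ at which one of the following holds:

- (a) $\|\mu_t\|>G/3$;
- (b) $\|g_t\|>G$, or both $t>t_0+N$ and $b_{t-N,t}>0$;
- (c) $b_{st}>H$ for some $s\in[t',t]$;
- (d) $t=t_0+L\ell^5$.

For $t_0<t\le t_0+N$ with $t<\tau$, the contribution of $u_{t_0}$ to $u_t$ has norm at most $2Gb_{t_0+1,t}$. For later $t<\tau$, only the last $N$ gradients contribute to $u_t$. Thus

$$\|u_t\|\le3G\max_{t'\le s\le t}b_{st}\le3GH\qquad(t_0<t<\tau).\tag{8}$$

The corresponding steps have length $o(1)$. Hence all rounds $t\in(t_0,\tau]$ are interior and satisfy $\|\mu_t\|\le G/2$. We claim that

$$\Sigma:=\mathbb E\sum_{t_0<t\le\tau}J(\mu_t)>\tfrac18.\tag{9}$$

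Suppose that $\Sigma\le1/8$. For $t>t_0+N$, let $\Psi_t$ be the value of $\Psi$ on $(g_{t-N},\dots,g_t)$, and put $X_t=1+\max_{t-N\le s\le t}\|u_s\|$. If $t<\tau$, then $d_t=-\Psi_t$. Smoothness, (4), and Lemma 3 give

$$F(x_{t+1})-F(x_t)\le-\alpha_t\langle\mu_{t-N},\Psi_t\rangle+\frac{GS}{T}+\frac{C\ell^{22}X_t^2}{L^2}.\tag{10}$$

Condition on $\mathcal F_{t-N-1}$, on the event $\{\tau\ge t-N\}$. Denote this conditioning by a prime, and put $\mu=\mu_{t-N}$. The event $\{t<\tau\}$ is then a set $\mathcal A$ of words. Lemma 3, applied to words cut at $\tau$, shows that $\mathbb P_\mu(\mathcal A^c)$ is at most $2\mathbb P'(\tau\le t)$ plus a negligible term. On $\mathcal A$, we have $|\langle\mu,\Psi_t\rangle|\le G^3X_t$. Lemmas 1 and 3 therefore give

$$\begin{aligned}\mathbb E'\big[\langle\mu,\Psi_t\rangle\mathbf 1_{\{t<\tau\}}\big]\ge{}&\tfrac13-2G^3HJ(\mu)-2G^3NH\,\mathbb P'(\tau\le t)\\&-\frac{C\ell^{22}}L\,\mathbb E'\big[X_t^2\mathbf 1_{\{t<\tau\}}\big].\end{aligned}\tag{11}$$

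We now sum the errors. By (8) and Lemma 3,

$$\mathbb E\big[\|u_t\|^2\mathbf 1_{\{t<\tau\}}\big]\le18G^2H^2\,\mathbb E\big[J(\mu_{t'})\mathbf 1_{\{t'\le\tau\}}\big].$$

Hence $\sum_t\mathbb E[X_t^2\mathbf 1_{\{t<\tau\}}]\le CL\ell^5+CN^2G^2H^2\Sigma$, which is $o(L^2\ell^{-22})$. Also, $\sum_t\mathbb P(t-N\le\tau\le t)\le N+1$ and $G^3N^2H/L=o(1)$. The terms $GS/T$ sum to $o(1)$ by (5), and the first $N$ steps before $\tau$ change $F$ by $o(1)$. Combining (10) and (11), we obtain

$$\mathbb E[F(x_\tau)-F(x^*)]+\frac{\mathbb E(\tau-t_0)}{12L}\le F(x_{t_0+1})-F(x^*)+o(1)\le C\ell^4.$$

By Markov's inequality, stopping through (a) or (d) has probability $o(1)$. Stopping through (b) is negligible by the Gaussian tail bound, (7), and Lemma 3. A union bound over $s$ and Lemma 3 show that stopping through (c) without (b) has probability at most $2\Sigma\le1/4$. These cases are exhaustive, which is a contradiction. Thus (9) holds.

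Rounds with $J(\mu_t)<\ell^{-6}/L$ contribute $O(1/\ell)$ to $\Sigma$. At any other round $t\in(t_0,\tau]$, take the words of Lemma 2 and cut them when $\|u\|$ first exceeds $3GH$. By Lemma 3, their true conditional probability is at least $J(\mu_t)/\mathcal P$. Along them $\mu$ changes by $o(1)$, including in the last step by (3). The last round is therefore loaded.

Consequently, the expected number of $t\in(t_0,\tau]$ with a loaded round in $[t,t+2N]$ is at least $1/\mathcal P$. By (8), no round in $(t_0,\tau)$ is loaded, so this number never exceeds $2N+1$. It is thus positive with probability at least $1/\mathcal P$. $\square$

**Lemma 5.** *After a loaded round $s$, all rounds in $[s+2\ell,s+LS]$ are boundary rounds with conditional probability at least $1/\mathcal P$.*

*Proof.* We prescribe at most three gradients. Each is required to lie in a bounded set of volume at least $1/\mathcal P$ while $\|\mu\|^2=O(\log\ell)$. The prescription therefore has probability at least $1/\mathcal P$.

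If $\|u_s\|<\ell^{20}L$, put $\epsilon=\ell^{-50}$ and require

$$\epsilon\le\|g_{s+1}\|\le2\epsilon,\quad\langle g_{s+1},g_s\rangle\le0,\quad\Big\|g_{s+2}+\epsilon^2\frac{g_{s+1}}{\|g_{s+1}\|}\Big\|\le\frac{\epsilon^2}2.$$

Then $H\le\|u_{s+1}\|\le3G\ell^{20}L/\epsilon$ and $a(g_{s+2},g_{s+1})\ge2/(9\epsilon)$, so $\|u_{s+2}\|\ge\ell^{20}L$. By (3), both steps have length $o(1)$.

In either case, we now have $\|u\|\ge\ell^{20}L$. Require the next gradient to have norm in $[1,2]$ and a nonpositive inner product with its predecessor. This reduces $\|u\|$ by at most $1$. From then on, require only $\|\xi_t\|\le\ell$.

Suppose that rounds $k$ and $k+1$ are interior, $\|g_k\|\ge1$, and $\|u_k\|\ge\ell^{20}L/2$. Then $\|x_{k+1}-x_k\|\ge\ell^{20}\|g_k\|^2/8-1$. Strong convexity and (2) give

$$\|g_{k+1}\|\ge\ell^{19}\|g_k\|,\qquad\|u_{k+1}\|\ge(1-\ell^{-19})\|u_k\|-1.$$

Gradients are $O(S)$, so there are fewer than $\ell$ such steps, and $\|u_k\|\ge\ell^{20}L/2$ persists through them.

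Let $k$ be the last interior round of this run, so that $\|z_k\|\le4LS$. If $\|g_k\|\ge S/\ell$, put $j=k$. Otherwise, put $j=k+1$. In that case $\|g_j\|\ge cS$ and $a(g_j,g_k)\ge1/2$, whence $\|u_j\|\ge\|u_k\|/3$ and $\|d_k\|=O(\ell^{-2}\|d_j\|)$. In both cases,

$$\|d_j\|\ge\ell^{17}LS^2,\qquad\|z_j\|=o(\|d_j\|).\tag{12}$$

Put $e=d_j/\|d_j\|$. For $t\ge j$, write $d_t=c_te+\tilde d_t$, where $\tilde d_j=0$, $c_t=\beta_tc_{t-1}\ge0$, and $\tilde d_t=-g_t+\beta_t\tilde d_{t-1}$. Let $C_2S$ bound the gradient norms. We show by induction that, for $j<t\le j+LS$, round $t$ is a boundary round, $\|x_t-Se\|=o(S)$, and $\|\tilde d_t\|\le2C_2S$.

By the induction hypothesis and (12), $z_t$ is a multiple of $e$, with coefficient at least $\|d_j\|$, plus a vector of norm at most $\|z_j\|+2C_2LS^2=o(\|d_j\|)$. This gives the first two claims. For the third, $\tilde d_{j+1}=-g_{j+1}$. For $t\ge j+2$, the last two gradients have norms of order $S$ and differ by $o(S)$, so $\beta_t\le1/2$. $\square$

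It remains to handle an arbitrary interior state. The following lemma is proved in Appendix B.

**Lemma 6.** *Condition on $\mathcal F_{t-1}$, and suppose that round $t\in(T,2T]$ is interior. With probability at least $c$, either a ready round occurs in $[t,t+L\ell^2]$, or all rounds in $[t+\ell^{22},t+\ell^{26}]$ are boundary rounds.*

*Proof of Theorem 1.* Call $t$ a $(W,W')$-*exit* if round $t$ is interior and all rounds in $[t+W,t+W']$ are boundary rounds. Two such exits at distance at most $W'$ are at distance less than $W$. Hence, for $1\le W\le W'\le T$, there are at most $CTW/W'$ of them in $(T,2T]$.

By Lemmas 4–6,

$$\mathbb P(t\text{ is interior})\le C\,\mathbb P\big(t\text{ is an }(\ell^{22},\ell^{26})\text{-exit}\big)+\mathcal P\,\mathbb P\big(t\text{ is an }(L\ell^6,LS)\text{-exit}\big).$$

The expected number of interior rounds in $(T,2T]$ is thus at most $CT\ell^{-4}+\mathcal PT/S$. For large $K_0$, this is $O(T\ell^{-4})$.

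Take $K=K_0+5$. The hypothesis of the theorem implies (5) for each dyadic interval between $T/\log^4T$ and $T$. Summing over these intervals and counting all earlier rounds gives $O(T/\log^4T)$. In the original units, every boundary point satisfies $F(x)-F(x^*)\ge\frac m2(R-\|x^*\|)^2$. $\square$

## 5. Application to Sensor Estimation

The experiments in [4] use least-squares losses, for which $F$ is quadratic. For such $F$, the threshold of Theorem 1 is sharp up to logarithmic factors. We return to the original units.

**Theorem 2.** *Under (i)–(iv), let $F$ be quadratic, $x^*\ne0$, $x_1=0$, and $\lambda M\le2-2^\gamma$. There is $c>0$ such that, for $T\ge2$ and $\sigma\le cT^{\gamma-1}/\sqrt{\log T}$,*

$$\mathbb ER_T=\Theta\Big(\sum_{t=1}^Tt^{2\gamma-2}\Big).$$

*Proof.* We use a form of Chung's lemma [17]. If $e_t\ge0$ and $e_{t+1}\le(1-c't^{-\gamma})e_t+\eta/t$ for $t\ge2$, where $0<c'\le1$, then

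$$e_t\le C(e_2+\eta)t^{\gamma-1}.\tag{13}$$

Let $\bar x_t$ be the iterates with no noise, no projection, and $\beta_t=0$. Along an eigenvector of $\nabla^2F$ with eigenvalue $h$, the coordinate of $\bar x_t$ is $y_t$ times that of $x^*$. Here $y_1=0$, $y_2=\lambda h$, and

$$y_{t+1}=(1-\delta_t-\alpha_th)y_t+\alpha_th.$$

For $t\ge2$, the slope lies in $[0,1)$. The fixed point is $p_t=\lambda h/(\lambda h+t^\gamma-(t-1)^\gamma)$, which increases with $t$. The condition on $\lambda$ gives $y_2\le p_2$, so $y_t\le y_{t+1}\le p_t$ by induction. Applying (13) to $1-y_t$ as well, we find

$$\|\bar x_t-x^*\|=\Theta(t^{\gamma-1}),\qquad\|\bar x_t\|\le\|x^*\|.$$

Every gradient coordinate keeps its sign and shrinks, so (1) gives $\beta_t=0$. Thus $\bar x_t$ is the noiseless trajectory of D-OCG.

Given $\epsilon>0$, a small $c$ ensures that $\sigma\max_{t\le T}\|\xi_t\|\le\epsilon T^{\gamma-1}$ with probability at least $1-1/T$. On this event, we show by induction that

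$$\rho_t:=d_t+\nabla F(x_t)=-\sigma\xi_t+\beta_td_{t-1}$$

satisfies $\|\rho_t\|\le\eta t^{\gamma-1}$ for a small constant $\eta$.

If this holds before round $t$, then (4) and (13) give $\|x_s-\bar x_s\|\le C\eta s^{\gamma-1}$ for $s\le t$. Fix $\eta$ so small that the projection stays inactive and $\|x_s-x^*\|=\Theta(s^{\gamma-1})$. For small $\epsilon$, both $\|g_t\|$ and $\|g_{t-1}\|$ are $\Theta(t^{\gamma-1})$. Moreover, $\|d_{t-1}\|\le Ct^{\gamma-1}$ and $\|x_t-x_{t-1}\|\le C/t$. Hence

$$\beta_t\le C(t^{-\gamma}+\epsilon),\qquad\|\rho_t\|\le C(t^{-\gamma}+\epsilon)t^{\gamma-1}.$$

This closes the induction for small $\epsilon$ and all $t$ beyond a constant. In the finitely many earlier rounds, the noiseless gradients are bounded away from zero, so the claim follows by continuity after decreasing $\epsilon$.

Thus $F(x_t)-F(x^*)=\Theta(t^{2\gamma-2})$ on this event. Its complement contributes $O(1)$ to $\mathbb ER_T$. $\square$

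For $\gamma=1/2$, the expected regret is $\Theta(\log T)$ at $\sigma=c/\sqrt{T\log T}$ and $\Theta(T)$ at $\sigma=\log^KT/\sqrt T$. The two theorems also show how much another exponent can help.

**Corollary 1.** *Let $F$, $x_1$, and $\lambda$ be as in Theorem 2, and let $\sigma=T^{-s}$. If $s>1/4$, then $\gamma=3/4$ gives $\mathbb ER_T=\Theta(\sqrt T)$. If $0<s<1/4$, then every fixed $\gamma\in(0,1)$ gives $\mathbb ER_T\ge T^{1-2s-o(1)}$, which is not $O(\sqrt T)$.*

*Proof.* The first claim follows from Theorem 2. For the second, Theorem 1 applies if $\gamma<1-s$. Otherwise, Theorem 2 applies at a horizon $T/\log^CT$. Since expected regret is nondecreasing in the horizon, $\mathbb ER_T\ge T^{2\gamma-1-o(1)}\ge T^{1-2s-o(1)}$. $\square$

By comparison, dual averaging with plain gradients and $\gamma=1/2$ has expected regret $O(\sqrt T)$ for every $\sigma\le1$ [1, 2].

## 6. Conclusion

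With steps $\lambda t^{-\gamma}$, Gaussian noise slightly above $T^{\gamma-1}$ keeps D-OCG on the boundary of a ball for almost the whole horizon. For the quadratic problems of Section 5, this threshold is sharp up to logarithmic factors. Among these schedules, $T^{-1/4}$ is then the critical noise scale for a square-root regret bound.

Two cases are not covered. For a fixed small $\sigma$, Theorem 1 applies to horizons up to $\exp(\sigma^{-1/K})$ and does not describe the limit $T\to\infty$. Also, common noise suffices for a lower bound on every network, but we have not analyzed independent noise at different agents.

## Appendix

### A. Proof of Lemma 2

A *link* from a letter $h$ to a word $(g_0,\dots,g_k)$ is an inserted pair $(g',g'')$ with

$$\tfrac12\le\|g'\|\le1,\qquad\langle g',h\rangle\le0,\qquad\big\|g''+3g_0/\|g_0\|\big\|\le1.$$

Given its neighbors, a link has probability at least $\pi(\mu):=ce^{-2\|\mu\|^2}$. It satisfies $a(g',h)\ge1$, $a(g'',g')\ge1/2$, and $a(g_0,g'')\ge2/\|g_0\|$. By (2), the link followed by the word takes $u$ to a vector of norm at least

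$$b_{0k}(\|u\|-3)-\sum_{i=0}^kb_{ik}.\tag{A.1}$$

**Claim.** Under the hypotheses of the lemma, $\|\mu\|^2\le C_1\log\ell$. Moreover, for $1\le\Lambda\le H$, any $\|u\|\ge\ell$ can be multiplied by at least $\Lambda$ using $O(\ell)$ bounded letters, with probability at least $\Lambda^{-2}/\mathcal P$.

*Case 1: $d=1$.* Suppose that $|\mu|\ge8$. Put $\theta=|\mu|/8$, $\omega_j=\max\{1,|g_j-\mu|/\theta\}$, and $\Gamma_j=2\theta\omega_j^2/|g_j|$. Since $|g_j-g_{j-1}|\le2\theta\omega_j\omega_{j-1}$, we have $b_{ij}\le\Gamma_i\cdots\Gamma_j$. Therefore,

$$\min\{B,H\}\le\prod_{j=0}^N\max\{1,\min\{\Gamma_j,H\}\}.$$

We have $\Gamma_j\le1$ when $|g_j-\mu|\le\theta$. Integrate over the complement, separately for $|g_j|\ge1$ and $|g_j|<1$. This shows that each factor has mean at most $1+\eta$, where $\eta=C\ell e^{-c\mu^2}$.

If $N\eta$ is small, it follows that $\mathbb E_\mu(\min\{B,H\}-1)_+\le4N\eta$. Hence $J(\mu)\le H^{-2}+8N\eta/H$. This contradicts the hypothesis on $J$ unless $\mu^2\le C_1\log\ell$.

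By (A.1), a link followed by one letter with $|g_0|\le1/(2\Lambda)$ multiplies $\|u\|\ge\ell$ by at least $\Lambda$. Its probability is at least $1/(\Lambda\mathcal P)$.

*Case 2: $d\ge2$.* Put $\omega_j=1+\|g_j-\mu\|$ and $W_k=\omega_0b_{0k}\omega_k$. Since $\|g_j\|a(g_j,g_{j-1})\le\omega_j\omega_{j-1}$, the value of $W$ on a concatenation is at most the product of its values on the parts. Because $3/2<d$, the moment $\mathbb E_\mu W_0^{3/2}$ is bounded in $\mu$ and tends to zero as $\|\mu\|\to\infty$. By dominated convergence, each $\mathbb E_\mu W_k^{3/2}$ is continuous in $\mu$.

Call $\mu$ *contracting* if $\mathbb E_\mu W_k^{3/2}<1$ for some $k$. Then $\sup_j\mathbb E_\mu b_{0j}^{3/2}$ is bounded uniformly in a neighborhood of $\mu$, and in that neighborhood

$$J\le CN^2H^{-3/2}=o(\ell^{-6}/L).\tag{A.2}$$

The same bound holds uniformly outside a fixed ball.

Suppose that $\mu$ is not contracting. Hölder's inequality gives $\mathbb E_\mu b_{0k}^{7/4}\ge c$ for all $k$. With $Q_k=\sup_{h>0}h^2\mathbb P_\mu(b_{0k}\ge h)$, integration of the tail gives

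$$\mathbb E_\mu b_{0k}^{7/4}\le8Q_k^{7/8}\,\mathbb P_\mu(b_{0k}>0)^{1/8}.$$

By (7), the last factor tends to zero, so $Q_k\to\infty$. Hence there are $k$, $\Lambda_0\ge2$, and a compact set $\mathcal K$ of words with nonzero letters such that

$$b_{0k}\ge2\Lambda_0\ \text{on }\mathcal K,\qquad\pi(\mu)\mathbb P_\mu(\mathcal K)>\Lambda_0^{-2}.$$

The last inequality persists in a neighborhood of $\mu$. Since $\sum_ib_{ik}$ is bounded on $\mathcal K$, (A.1) shows that a link and a word of $\mathcal K$ multiply $\|u\|\ge\ell$ by at least $\Lambda_0$. Repeating this $\lceil\log\Lambda/\log\Lambda_0\rceil$ times has probability at least $(\Lambda_0\Lambda)^{-2}$.

These neighborhoods do not depend on $T$, and finitely many cover the fixed ball. The hypothesis on $J$ excludes (A.2), which proves the claim.

We now build the words. For a unit vector $e$, take a first letter within $1/2$ of $2e$ and a second within $\ell^{-4}/4$ of $\ell^{-4}e$. This has probability at least $1/\mathcal P$. The multiplier at the second letter vanishes, so $\|u\|\ge4\ell^4/5$ regardless of the initial state.

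Next,

$$J(\mu)\le H^{-2}+\sum_{h\in\{1,2,4,\dots\},\ h\le H}(2h/H)^2\,\mathbb P_\mu(B\ge h).$$

Hence some $h\in[1,H]$ satisfies $\mathbb P_\mu(B\ge h)\ge(H/h)^2J(\mu)/\mathcal P$. Consider the segment that attains $B$. A union bound shows that, for some $k\le N$, the event

$$b_{0k}\ge h,\qquad b_{ik}\le b_{0k}\quad(0\le i\le k)$$

also has probability at least $(H/h)^2J(\mu)/\mathcal P$. Requiring its letters to have norm at most $G$ removes a negligible probability.

Link such a word to the first two letters. By (A.1), it leaves $\|u\|\ge h\ell^4/2$. Finally, apply the claim with $\Lambda=H/h$. This gives $\|u\|\ge H\ell^4/2>3GH$, with total probability at least $J(\mu)/\mathcal P$ and length $N+O(\ell)\le2N$. $\square$

### B. Proof of Lemma 6

We first record the behavior far from the minimizer. Suppose that the noise norms are at most $\ell$, that $\|\mu_s\|\ge\ell^2$, and that $q_s:=\|d_s\|/\|\mu_s\|\le4H$. By (6),

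$$\|\mu_{s+1}\|=(1+o(1))\|\mu_s\|,\qquad\|g_{s+1}-g_s\|\le3\|\mu_s\|/\ell.$$

Thus $\beta_{s+1}\le4/\ell$ and

$$\|d_{s+1}+\mu_{s+1}\|\le\frac{5(1+q_s)}\ell\|\mu_{s+1}\|.\tag{B.1}$$

As long as $\|\mu_s\|\ge\ell^2$, the bound $q_s\le4H$ therefore persists, and $q_s$ falls geometrically to at most $2$ within $\ell$ rounds.

Put $r_s=1+\|\mu_s\|$, and let $\tau\ge t$ be the first round with $r_\tau\|u_\tau\|\le H$. If $\|\mu_\tau\|\ge\ell^2$ and $\|\xi_\tau\|\le\ell$, then $q_\tau\le4H$.

For a small constant $c_0$, each round satisfies $\|g_s\|\ge c_0r_s$ with conditional probability at least $3/4$. Hence the following hold together with probability $1-o(1)$:

- $\|\xi_s\|\le\ell$ and $\|g_s\|\ge\ell^{-27}$ for $t\le s\le t+\ell^{26}$;
- at least half of the first $\ell^{22}$ of these rounds satisfy $\|g_s\|\ge c_0r_s$.

Work on this event and in this time interval. Then $\|g_s\|\ge\ell^{-29}r_s$, so $\|\hat g_s\|/\|u_s\|\le\ell^{29}/H$ for $s<\tau$. By (2), all $d_s$ with $t\le s<\tau$ make an angle $o(1)$ with one unit vector $e$.

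For $s\le\tau$, put $v_s=\alpha_{t-1}(z_s-z_t)$ and $p_s=\langle x_t+v_s-x^*,e\rangle$. Then $p_s$ increases, $|p_t|\le2S$, and

$$w_s=\big(1+O(\ell^{26}/T)\big)(x_t+v_s).$$

While $p_s\le4S$, we have $\|w_s\|\le9S$ and $1+|p_s|\le Cr_s$. The last bound follows from strong convexity in interior rounds and from $r_s\ge cS$ in boundary rounds. Every such round $s<\tau$ with $\|g_s\|\ge c_0r_s$ therefore gives

$$p_{s+1}-p_s\ge c\ell^{-20}(1+|p_s|).$$

After $O(\ell^{21})$ such rounds, $p_s$ exceeds $4S$. There are thus two cases.

*Case 1: $p_s>4S$ for some $s\le\min\{\tau,t+\ell^{22}\}$.* Then $\|w\|\ge2.5S$ from round $s$ through round $\min\{\tau,t+\ell^{26}\}$. After $\tau$, (B.1) applies as long as the rounds are boundary rounds. The corresponding directions in our interval have total norm $O(S(H+\ell^{26}))=o(LS)$, so $\|w\|\ge2S$ persists. All rounds in $[t+\ell^{22},t+\ell^{26}]$ are boundary rounds.

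*Case 2: $\tau\le t+\ell^{22}$, $\|w_\tau\|\le9S$, and $\|\xi_\tau\|\le\ell$.* This event belongs to $\mathcal F_\tau$. It suffices to show that, conditionally on $\mathcal F_\tau$, it leads to a ready round with probability at least $c$.

Suppose first that $\|\mu_\tau\|\ge\ell^2$. Apart from a negligible event, (B.1) applies until $\|\mu_s\|<\ell^2$. Its first $\ell$ rounds move $w$ by $o(S)$, and afterward $\|d_s+\mu_s\|=o(\|\mu_s\|)$. Consider the standard dual averaging potential

$$V(w)=\tfrac12\|x-x^*\|^2+\langle w-x,x-x^*\rangle,\qquad x=\Pi_{\mathcal X}(w).$$

Its gradient is $x-x^*$, which is $1$-Lipschitz in $w$. Its second term is at least $(S-\|x^*\|)\|w-x\|$. On a sublevel set $V\le CS^2$, we therefore have $\|w\|=O(S)$ and $V=\Theta(\|x-x^*\|^2)$. By (4), (5), and strong convexity,

$$V(w_{s+1})\le(1-c/L)V(w_s).$$

Within $O(L\ell)$ rounds, we reach a first $s$ with $\|\mu_s\|<\ell^2$. At that round, $\|\mu_s\|\ge\ell^2/2$ and $q_s\le4H$, so

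$$\|\mu_s\|<\ell^2,\qquad\|g_s\|\le2\ell^2,\qquad\|u_s\|\le H.\tag{B.2}$$

If instead $\|\mu_\tau\|<\ell^2$, then (B.2) already holds with $s=\tau$.

Finally, require $(g_{s+1},g_{s+2})$ to be a pair $(h,g)$ as in (7), with $\mu=\mu_s$. By (3) and (B.2), the steps in rounds $s,s+1,s+2$ have length $o(1)$. The requirement therefore has probability at least $c$. It gives $u_{s+2}=\hat g_{s+2}$, so round $s+2$ is ready. $\square$
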